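# Certified Defenses without Gradients or Minimax

Claude

*Autonomous unpublished manuscript*

## Abstract

Raghunathan, Steinhardt and Liang (2018) showed that a semidefinite program bounds the effect of every $\ell_\infty$ attack on a network with one hidden layer, and that its value is the minimum of a trainable eigenvalue objective. Their proof integrates the gradient of the network and then invokes the minimax theorem. Is either tool needed? We prove both statements without them. The bound follows from one algebraic identity. The eigenvalue formula follows from expanding one explicit curve of feasible matrices, which exhibits the minimizer. The proof keeps the original constants, treats ReLUs and smooth activations alike, and assumes no duality theorem or Lagrange multiplier rule.

## 1 Introduction

A classifier that withstands the known attacks may still fall to the next one. A *certificate* rules this out by bounding the loss under all permitted perturbations. One of the first trainable certificates is due to Raghunathan et al. (2018), whom we abbreviate as RSL.

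Their main result has two parts. The first is *soundness*: a semidefinite program (SDP) built from the weights bounds how far an attacker can move the margin. The second is *duality*: the value of this SDP equals an unconstrained minimum involving a top eigenvalue. Duality is the reason that nothing is lost by training against the eigenvalue objective.

Both parts of the original proof are brief, but each leaves work to a general principle. Soundness integrates the gradient along a segment, although a ReLU network may have no gradient at any point of that segment. Duality exchanges a minimum and a maximum, so its difficulty sits inside the minimax theorem. The later treatment of Wang et al. (2022) relies instead on Rademacher's theorem and Slater's condition.

In this paper, we replace each principle by a computation. For soundness, we record the slope of one *chord* of the activation at each hidden unit. For duality, we *rotate* an optimal solution of the SDP slightly. The fact that the objective cannot increase is exactly the matrix inequality that the dual requires. Both devices have precedents, which we credit in Section 6.

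In summary, we obtain a complete proof from basic facts about positive semidefinite matrices, the existence of a maximum on a compact set, and the expansions of sine and cosine at zero. We also correct a misplaced block in the matrix printed by RSL.

**Notation.** We write $Z_i$ for row $i$ of a matrix $Z$, and $\langle Y,Z\rangle=\sum_{a,b}Y_{ab}Z_{ab}$. For symmetric matrices, $Y\preceq Z$ means that $Z-Y$ is positive semidefinite, and $\lambda^+_{\max}(Z)$ is the larger of $0$ and the top eigenvalue of $Z$. The all-ones vector is $\mathbf 1$, and $B_\epsilon(x)=\{\tilde x:\|\tilde x-x\|_\infty\le\epsilon\}$.

## 2 Setup

**Score-based classifiers.** A network with weights $W\in\mathbb R^{m\times d}$ and $V\in\mathbb R^{k\times m}$ gives class $i$ the score $f^i(x)=V_i^\top\sigma(Wx)$ and predicts a class of highest score. Its margins are $f^{ij}=f^i-f^j$. The activation $\sigma$ acts on each coordinate, and we assume only that its chords have slopes in $[0,1]$:

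$$
0\le\sigma(q)-\sigma(p)\le q-p\qquad\text{whenever }p\le q. \tag{1}
$$

This covers the ReLU and every differentiable activation with $\sigma'\in[0,1]$, which is the hypothesis of RSL. More generally, (1) holds exactly when $\sigma$ is absolutely continuous with $\sigma'\in[0,1]$ almost everywhere. (An almost-everywhere bound alone gives no certificate, as the Cantor function shows.)

**Attack model.** An attacker is any map $A$ with $A(x)\in B_\epsilon(x)$. We take $\epsilon>0$, since the bounds are trivial for $\epsilon=0$. The loss $\ell_A(x,y)$ is $1$ if the prediction at $A(x)$ differs from the label $y$, and $0$ otherwise.

## 3 Certificate on the adversarial loss

We begin with a single margin $f(x)=v^\top\sigma(Wx)$. Put $D=1+d+m$, and define

$$
H=W^\top\operatorname{diag}(v),\qquad
M=\begin{bmatrix}0&(H\mathbf 1)^\top&0\\ H\mathbf 1&0&H\\ 0&H^\top&0\end{bmatrix}, \tag{2}
$$

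where the blocks have sizes $1$, $d$ and $m$. Section 3.2 compares this matrix with the one printed by RSL.

Let $\mathcal K$ be the set of $D\times D$ matrices $P\succeq0$ whose diagonal entries are at most $1$. It is compact, since it is closed and $|P_{ab}|\le\sqrt{P_{aa}P_{bb}}\le1$. The quadratic bound, the semidefinite bound and the eigenvalue objective of RSL are

$$
\begin{aligned}
f_{\rm QP}(x)&=f(x)+\epsilon\max_{t\in[-1,1]^d,\ s\in[0,1]^m}t^\top Hs,\\
f_{\rm SDP}(x)&=f(x)+\frac\epsilon4\max_{P\in\mathcal K}\langle M,P\rangle,\\
U(c)&=D\,\lambda^+_{\max}\big(M-\operatorname{diag}(c)\big)+\mathbf 1^\top\max(c,0).
\end{aligned}
$$

**Main theorem (RSL).** *Assume (1). For all weights $v,W$, every input $x$ and every attacker $A$,*

$$
f(A(x))\ \overset{\S3.1}{\le}\ f_{\rm QP}(x)\ \overset{\S3.1}{\le}\ f_{\rm SDP}(x)\ \overset{\S4}{=}\ f(x)+\frac\epsilon4\min_{c\in\mathbb R^D}U(c), \tag{3}
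$$

*and the minimum is attained.*

RSL reach $f_{\rm QP}$ through an intermediate bound on the gradient. Our proof does not use that bound, but Appendix A recovers it for completeness.

### 3.1 Two-layer neural networks

Write $A(x)=x+\epsilon t$ with $t\in[-1,1]^d$. Let $s_j\in[0,1]$ be the slope of the chord of $\sigma$ between $(Wx)_j$ and $(WA(x))_j$, with $s_j=0$ if these points coincide. Set $u=(1,\,t,\,2s-\mathbf 1)\in[-1,1]^D$. Then

$$
f(A(x))-f(x)\ \overset{(i)}{=}\ \epsilon\,t^\top Hs\ \overset{(ii)}{=}\ \frac\epsilon4\langle M,uu^\top\rangle, \tag{4}
$$

where (i) holds because the output of hidden unit $j$ changes by $\epsilon s_j(Wt)_j$, and (ii) holds because $u^\top Mu=2t^\top H\mathbf 1+2t^\top H(2s-\mathbf 1)=4t^\top Hs$.

Equality (i) gives the first inequality in (3). Equality (ii) is valid for all $t\in[-1,1]^d$ and $s\in[0,1]^m$, and $uu^\top\in\mathcal K$, so it gives the second.

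**Multiple classes.** Taking $v=V_i-V_j$ gives (3) for each margin $f^{ij}$. If $f^{iy}_{\rm SDP}(x)<0$ for all $i\ne y$, then class $y$ has the strictly highest score at $A(x)$, so $\ell_A(x,y)=0$ for every attacker. The extra factor of $1/4$ for sigmoids follows by applying the result to $4\sigma$ and $v/4$.

### 3.2 The printed matrix

Equation (7) of RSL calls for a matrix whose quadratic form at $(1,t,s)$ is $2t^\top H(\mathbf 1+s)$. Our matrix (2) has this form, and it agrees with the formulation of Wang et al. (2022). The display in equation (8) of RSL misplaces the linear term and gives $2(\mathbf 1+t)^\top Hs$.

With the printed matrix the bound is false. Take the ReLU with $W=(1,-1)$ and $v=1$. The printed matrix has four nonzero entries, each $\pm1$, so it would certify that $f$ increases by at most $\epsilon$. However, $f(\epsilon,-\epsilon)-f(0,0)=2\epsilon$. We therefore regard the display as a misprint and use the matrix that the derivation of RSL requires.

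## 4 The trainable certificate

It remains to prove the duality relation

$$
\max_{P\in\mathcal K}\langle M,P\rangle=\min_{c\in\mathbb R^D}U(c). \tag{5}
$$

**Every $c$ gives a certificate.** Let $\lambda=\lambda^+_{\max}(M-\operatorname{diag}(c))$, so that $M\preceq\operatorname{diag}(c)+\lambda I$. For every $P\in\mathcal K$,

$$
\langle M,P\rangle\ \overset{(i)}{\le}\ \sum_a(c_a+\lambda)P_{aa}\ \overset{(ii)}{\le}\ U(c), \tag{6}
$$

where (i) uses $P\succeq0$, and (ii) uses $0\le P_{aa}\le1$ and $\lambda\ge0$. In particular, the value of $c$ at any step of training certifies the weights at that step.

**A rotation finds the best $c$.** Now let $P$ maximize $\langle M,P\rangle$ over $\mathcal K$, and put

$$
c_a=\sum_bM_{ab}P_{ab}.
$$

Fix $z\in\mathbb R^D$. For real $h$, define

$$
P(h)_{ab}=\cos(hz_a)\cos(hz_b)\,P_{ab}+\sin(hz_a)\sin(hz_b). \tag{7}
$$

The first term is $P$ multiplied on both sides by the same diagonal matrix, and the second is the outer product of a vector with itself. Hence $P(h)\succeq0$. Also $P(h)_{aa}\le\cos^2(hz_a)+\sin^2(hz_a)=1$, so $P(h)\in\mathcal K$. Therefore

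$$
\begin{aligned}
0\ &\overset{(i)}{\ge}\ \langle M,P(h)-P\rangle\\
&\overset{(ii)}{=}\ h^2\sum_{a,b}M_{ab}\Big(z_az_b-\frac{z_a^2+z_b^2}{2}P_{ab}\Big)+O(h^4)\\
&\overset{(iii)}{=}\ h^2\,z^\top\big(M-\operatorname{diag}(c)\big)z+O(h^4),
\end{aligned} \tag{8}
$$

where (i) is the maximality of $P$, (ii) expands sine and cosine, and (iii) uses the symmetry of $M$ and $P$.

Divide by $h^2$ and let $h\to0$. Since $z$ was arbitrary, $M\preceq\operatorname{diag}(c)$. Thus the eigenvalue term in $U(c)$ vanishes, and $c_a\ge M_{aa}=0$ for all $a$. It follows that

$$
U(c)=\sum_ac_a=\langle M,P\rangle.
$$

Together with (6), this proves (5) and completes the proof of the main theorem. $\blacksquare$

**Other matrices.** The appendix of RSL proves (5) for any symmetric $M$, and the same generality is available here. We used the zero diagonal only to obtain $c\ge0$. For general $M$, delete the sine term from (7). The curve stays in $\mathcal K$, and the same expansion gives $\sum_ac_az_a^2\ge0$ for all $z$, so again $c\ge0$.

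## 5 Other proofs

The table lists what the closest arguments we know of use for each part of the theorem.

| Argument | From the network to the quadratic bound | Equality with the dual |
|---|---|---|
| RSL | Line integral, Hölder's inequality, chain rule, dual description of the $\ell_1$ norm | Redundant trace constraint, Lagrangian, minimax theorem, evaluation of the inner maximum, removal of the constraint $c\ge0$ |
| Wang et al. (2022) | Rademacher's theorem, gradient formula for the Lipschitz constant, chain rule | Strong duality under Slater's condition |
| Journée et al. (2010); Boumal et al. (2020) | Not treated | Factorization $P=YY^\top$, first- and second-order optimality conditions under equality constraints, rank deficiency of $Y$ |
| This paper | Identity (4) | Inequality (6) and expansion (8) |

The saving in soundness is modest for smooth activations. For ReLUs, it removes the need to handle points without a gradient, and Appendix A shows the extra argument that those points require on the original route.

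The larger saving is in duality. Each earlier argument above obtains its multipliers from a general theorem of optimization. Here they are written down in advance and checked by (8), with no such theorem left to prove or cite. Moreover, the curve (7) is feasible whether or not the diagonal constraints are tight, so we need no reduction to equality constraints.

## 6 Discussion

We have derived the certificate of RSL and its trainable form from two direct computations. The theorem is theirs, and our contribution is the proof. Their error rates on MNIST are computed from trained weights, and we have not re-examined them.

**Related work on activations.** Condition (1) is the slope restriction familiar from control theory. Fazlyab et al. (2019) turn it into quadratic constraints to certify $\ell_2$ Lipschitz constants, and Combettes and Pesquet (2020) also work with increments of activations. Wang et al. (2022) and Pauli et al. (2024) apply quadratic constraints to $\ell_\infty$ perturbations, which yields a matrix inequality of a different form from the one studied here. We take the use of chords from this line of work. Keeping the slopes themselves as variables leads straight to the matrix of RSL. The passage from $u$ to $uu^\top$ is unchanged from RSL, who follow Goemans and Williamson (1995).

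**Related work on duality.** Relation (5) is a variant of the equality between the MAXCUT relaxation and the eigenvalue bound of Delorme and Poljak (1993); see Poljak and Rendl (1995). Our formula for $c$ is the known closed form of the multipliers. Testing optimality along an unused dimension goes back to Burer and Monteiro (2003). The closest statements are Theorem 6 of Journée et al. (2010) and Proposition 3.1 of Boumal et al. (2020), in the numbering of the arXiv versions.

The curve (7) makes that idea explicit: if $P$ is the Gram matrix of unit vectors, it turns vector $a$ through the angle $hz_a$ toward a new axis. Barnett and Croke (2009) use a similar explicit perturbation to give an elementary proof of the optimality conditions for quantum state discrimination.

## A The gradient bound

Nothing above depends on this appendix. Let $G$ be the supremum of $\|\nabla f\|_1$ over the points of $B_\epsilon(x)$ at which $f$ is differentiable. The intermediate step of RSL is

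$$
f(A(x))\le f(x)+\epsilon G\le f_{\rm QP}(x). \tag{9}
$$

For the second inequality, suppose that $f$ is differentiable at $\xi$, and let $t=\operatorname{sign}\nabla f(\xi)$. Identity (4), with center $\xi$ and radius $h>0$, gives

$$
\frac{f(\xi+ht)-f(\xi)}h\le\max_{t'\in[-1,1]^d,\ s\in[0,1]^m}t'^\top Hs.
$$

The left side tends to $\|\nabla f(\xi)\|_1$ as $h\to0$.

If $\sigma$ is differentiable, the first inequality follows from the mean value theorem. In general, we use the integration argument of RSL along generic segments. We rely on Lebesgue's theorem that a Lipschitz function of one variable is differentiable almost everywhere and is the integral of its derivative.

Choose $t\in[-1,1]^d$ with $(Wt)_j\ne0$ for every nonzero row $W_j$. Along the segment $x+\tau\epsilon t$, $0\le\tau\le1$, the input to each such unit moves at constant nonzero speed. For almost every $\tau$, it therefore avoids the null set on which $\sigma$ has no derivative. Zero rows contribute constants, so $f$ is differentiable at almost every point of the segment, and

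$$
f(x+\epsilon t)-f(x)=\epsilon\int_0^1\nabla f(x+\tau\epsilon t)^\top t\,d\tau\le\epsilon G.
$$

The excluded $t$ lie in finitely many hyperplanes. By continuity of $f$, the bound extends to all $t\in[-1,1]^d$, which proves (9). $\blacksquare$
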